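# Learning Probabilistic Automata via an $L_{4/3}$ Oracle, with Exponents Optimal under Noisy XOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every probabilistic automaton, deterministic or not, with $n$ states and expected string length below $L$ can be estimated to $L_{4/3}$ error $\varepsilon$ in polynomial time from $\tilde O(n\sqrt{L|\Sigma|}/\varepsilon^2)$ independent samples. No distinguishability or conditioning is assumed. Arbitrary distributions require order $\varepsilon^{-4}$ samples. The method yields an oracle for state merging. With it, $\mu_p$-distinguishable deterministic automata of bounded expected suffix length are KL-PAC learned in time $\tilde O(\mu^{-\theta(p)})$ times a polynomial in the other parameters, where $p>1$ and $\theta(p)=\max\{2,\,p/(2p-2)\}$. For $p<3/2$, no general-purpose closeness tester attains this exponent. Under the noisy XOR assumption, no polynomial-time learner has a smaller sample exponent, and the same formula gives the optimal exponent for every symmetric norm.

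## 1 Introduction

Suppose that the states of an unknown probabilistic automaton generate suffix distributions which are at least $\mu$ apart in some norm. How many samples does an efficient learner need, and which norm matters?

Some such promise appears necessary, since probabilistic deterministic finite automata (*PDFA*) can encode noisy parity (Kearns et al., 1994). Ron et al. (1995) and Clark and Thollard (2004) showed that state merging succeeds when the norm is $L_\infty$. Balle et al. (2013) studied prefix-based distinguishability and proved lower bounds for a restricted kind of statistical query. For nondeterministic automata, polynomial-time learning in variation distance is known under conditioning assumptions (Hsu et al., 2012) or with conditional queries (Liu and Moitra, 2025).

Guttman et al. (2005) separated state merging from the test that compares two states, and proposed taking that test from the property testing literature. They obtained an oracle for $L_2$ with cost $\mu^{-4}$. They also conjectured efficient learnability for every $p>1$, and asked which criterion governs efficient learning.

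The bare conjecture follows from Hölder's inequality, which turns an $L_p$ gap into a polynomially smaller $L_\infty$ gap. That reduction does not reveal what a gap is worth. We show that the criterion is the $L_{4/3}$ distance, in the following sense.

- **Estimation.** All automata of bounded expected length can be estimated efficiently in $L_{4/3}$ at the parametric rate $m^{-1/2}$, up to logarithms (Theorem 1).
- **Learning.** For PDFA of bounded expected suffix length, an $L_{4/3}$ gap of $\mu$ permits KL-PAC learning at cost $\tilde O(\mu^{-2})$, times a polynomial in the other parameters (Theorems 2 and 3).
- **Optimality.** Under the noisy XOR assumption, reducing to $L_{4/3}$ gives the best sample exponent for every symmetric norm, among all polynomial-time learners (Theorem 4).

The table gives the exponent of $1/\mu$ in the cost of comparing two states.

| Method | $1<p\le 4/3$ | $p=4/3$ |
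|---|---|---|
| Reduction to the $L_\infty$ test | $2p/(p-1)$ | $8$ |
| Comparing empirical distributions | $p/(p-1)$ | $4$ |
| Any tester valid for all distributions | at least $2p/(3p-3)$ | at least $8/3$ |
| This paper | $p/(2p-2)$ | $2$ |

For $p\ge2$ the exponent $2$ already follows from the tester of Chan et al. (2014). For $p<3/2$ our oracle beats the lower bound for general testers, because it uses the fact that its inputs come from automata.

The idea is to cut each string where its prefix becomes rare. This arranges the distribution as a low-rank matrix, and $m$ samples then give information about nearly $m^2$ strings.

Several ingredients are borrowed. Batu et al. (2000) introduced the removal of heavy elements before testing. Spectral estimation of low-rank probability matrices was studied by Huang et al. (2018) and Jain and Orlitsky (2020). A square-root sample threshold is familiar from tensor completion (Barak and Moitra, 2016; Montanari and Sun, 2018), and the value $4/3$ appears in Waggoner's (2015) analysis of uniformity testing. Sharan et al. (2018) encoded planted constraint satisfaction problems in hidden Markov models. Our main new device is a family of data-dependent cuts, one per scale, which requires no assumption on how probability is spread over the strings.

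Section 2 fixes notation and Sect. 3 describes the cuts. Section 4 treats estimation, Sect. 5 state merging, and Sect. 6 optimality. Pseudocode and the longer proofs are in the appendices.

## 2 Notation

Let $\Sigma$ be a finite alphabet with $|\Sigma|\ge2$. We write $\lambda$ for the empty string and $\zeta$ for the termination symbol. A distribution $D$ on $\Sigma^*$ is *$L$-bounded* if $\mathbb E|x|+1\le L$. Equivalently,
$$\sum_{u\in\Sigma^*}D(u\Sigma^*)\le L.$$

At each step a *probabilistic automaton* either emits $\zeta$ and stops, or emits a letter and moves to a state. The probabilities depend only on the current state. It is a PDFA if the initial state is fixed and the next state is determined by the current state and the letter. The *suffix distribution* $D_q$ is the law of the string generated from $q$. A PDFA is *$\mu_p$-distinguishable* if $\|D_q-D_{q'}\|_p\ge\mu$ for all distinct $q,q'$.

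The *rank* of $D$ is the rank of the matrix $(D(uv))_{u,v\in\Sigma^*}$. An $n$-state automaton generates a distribution of rank at most $n$, since each row is a combination of the $D_q$.

Define
$$\theta(p)=\max\Big\{2,\ \frac{p}{2(p-1)}\Big\},\qquad \theta(1)=\infty,\qquad\theta(\infty)=2 .$$
For $p>1$ and $\|f\|_1\le2$,
$$\|f\|_p\le 2\,\|f\|_{4/3}^{\,2/\theta(p)}. \tag{1}$$
For $p\ge4/3$ this is monotonicity of the norms. For $p<4/3$ it follows from Hölder's inequality $\|f\|_p\le\|f\|_1^{1-a}\|f\|_{4/3}^{a}$, with $a=4(1-1/p)=2/\theta(p)$.

For matrices, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ denote the spectral and Frobenius norms. A matrix of rank $r$ satisfies $\|M\|_F\le\sqrt r\,\|M\|_{\rm op}$.

Learners are given the parameters of the target class. Running times count arithmetic operations, and string lengths include the final $\zeta$. The notation $\tilde O$ hides factors polylogarithmic in its argument and in $1/\delta$, where $\delta$ is the failure probability.

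## 3 Splitting a Stochastic Language

Samples are used in batches of size $m$. Put
$$\Lambda=\ln\frac{100\,m^2L|\Sigma|}{\delta},\qquad \rho=\frac{(n^2L|\Sigma|)^{1/4}\Lambda^{3/2}}{\sqrt m}.$$
We assume $m\ge16\Lambda$, since otherwise $\rho>1/4$ and our error bounds are trivial. Let $T$ be the largest power of two with $16T\Lambda\le m$. The *scales* are $t=1,2,4,\dots,T$, and there are at most $\min\{m,\Lambda\}$ of them. For each scale put
$$\xi_t=6\sqrt{\Lambda/(tm)}.$$

**Definition 1 (Split).** A *split* is a pair $(U,V)$ of finite sets of strings, with $U$ prefix-free. It *covers* the strings $uv$ with $u\in U$ and $v\notin V$. It arranges a function $f$ on $\Sigma^*$ as the matrix
$$M[f]=(f(uv))_{u\in U,\ v\notin V}.$$
The split is *$t$-good* for $D$ if:

- every row sum and column sum of $M[D]$ is at most $2/t$;
- at most $4L|\Sigma|t^2$ strings are not covered.

Since $U$ is prefix-free, each covered string occupies exactly one entry. Also, $M[D]$ has rank at most that of $D$.

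**Lemma 1.** *Let $D$ be $L$-bounded. From two batches, Algorithm 1 constructs a $t$-good split at every scale $t$, with probability at least $1-\delta/20$. The split at scale $1$ covers every string.*

Write $M_t$ for the matrix of the split at scale $t$. Small row and column sums make this matrix easy to estimate.

**Lemma 2.** *Suppose that at every scale the row and column sums of $M_t[D]$ are at most $4/t$. Let $\tilde D$ be the empirical distribution of a fresh batch from $D$. With probability at least $1-\delta/100$,*
$$\|M_t[\tilde D]-M_t[D]\|_{\rm op}\le\xi_t\quad\text{for all }t.$$

Assign each string to the largest scale whose split covers it, and let $R_t$ be the set assigned to $t$. The next lemma explains the exponent $4/3$.

**Lemma 3.** *Suppose the splits are as in Lemma 1, and let $K\ge1$. If $\|f1_{R_t}\|_2\le K\sqrt n\,\xi_t$ for all $t$ and $\|f1_{R_T}\|_1\le2$, then $\|f\|_{4/3}\le21K\rho$.*

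*Proof.* For $t<T$, the split at scale $2t$ does not cover $R_t$, so $|R_t|\le16L|\Sigma|t^2$. By Hölder's inequality,
$$\|f1_{R_t}\|_{4/3}\le|R_t|^{1/4}\|f1_{R_t}\|_2\le12K(n^2L|\Sigma|)^{1/4}\sqrt{\Lambda/m}.$$
The factors of $t$ have cancelled. These scales therefore contribute at most $12K\rho$ in total.

At the top scale $T>m/(32\Lambda)$, so $\xi_T\le34\Lambda/m$. Hence
$$\|f1_{R_T}\|_{4/3}\le\big(\|f1_{R_T}\|_1\|f1_{R_T}\|_2\big)^{1/2}\le\big(68K\sqrt n\,\Lambda/m\big)^{1/2}\le9K\rho.\qquad\square$$

## 4 $L_p$-Learnability of All Automata

**Theorem 1.** *Let $D$ be $L$-bounded and of rank at most $n$. From $3m$ independent samples, Algorithm 2 outputs a finitely supported distribution $\hat D$ such that, with probability at least $1-\delta$,*
$$\|\hat D-D\|_{4/3}\le127\rho .$$
*Its running time is polynomial in $|\Sigma|$ and the total length of the sample. Consequently, for every $p>1$, error $\varepsilon$ in $L_p$ is attained with*
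$$\tilde O\big(n\sqrt{L|\Sigma|}\,(2/\varepsilon)^{\theta(p)}\big)$$
*samples.*

The proof is in Appendix B. For arbitrary distributions and $1<p\le2$, the optimal exponent is $p/(p-1)$ (Waggoner, 2015). Automaton structure therefore halves the exponent for all $1<p\le4/3$.

At $p=4/3$ and small $\varepsilon$, the dependence on $n$, $|\Sigma|$ and $\varepsilon$ is optimal up to logarithms, even with unlimited computation.

**Proposition 1.** *There is a constant $c>0$ such that the following holds for $n\ge4$ and $\varepsilon\le c(n^2|\Sigma|)^{-1/4}$. Estimating $n$-state automata with strings of length $O(\log n)$ to $L_{4/3}$ error $\varepsilon$, with probability $9/10$, requires $\Omega(n\sqrt{|\Sigma|}/\varepsilon^2)$ samples.*

*Proof.* Let $r$ be maximal with $2^{r+2}\le n$. Consider the $N=4^r|\Sigma|$ strings $uav$, where $u,v$ are binary of length $r$ and $a\in\Sigma$. Every distribution on them is generated by an $n$-state automaton. It remembers $u$ in a prefix tree, emits $a$ while choosing $v$, and then remembers the unwritten part of $v$.

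An $L_{4/3}$ error of $\varepsilon$ gives an $L_1$ error of at most $\varepsilon_1=\varepsilon N^{1/4}$ on these strings. Estimating a distribution on $N$ points to a small $L_1$ error $\varepsilon_1$ requires $\Omega(N/\varepsilon_1^2)$ samples (see e.g. Waggoner, 2015). This is $\Omega(\sqrt N/\varepsilon^2)$. $\square$

## 5 State Merging with the $L_{4/3}$ Oracle

To compare two distributions we need only the spectral norm of their empirical difference at each scale. This can be approximated in nearly linear time.

**Theorem 2.** *Let $D$ and $D'$ be $L$-bounded and of rank at most $n$. Given $3m$ samples from each, Algorithm 3 behaves as follows with probability at least $1-\delta$:*

- *it accepts if $D=D'$;*
- *it rejects if $\|D-D'\|_{4/3}>189\rho$.*

*Its running time is the total length of the samples times a polynomial in $\Lambda$.*

The proof is in Appendix B. By (1), an $L_p$ gap of $\mu$ is detected with $\tilde O(n\sqrt{L|\Sigma|}\,(2/\mu)^{\theta(p)})$ samples. In the terminology of Guttman et al. (2005), this is a matching oracle for the $\mu_p$-distinguishable class.

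No tester valid for all distributions can do as well. On $N$ points, distinguishing equality from a constant $L_1$ distance requires $\Omega(N^{2/3})$ samples (Valiant, 2011; Chan et al., 2014). A constant $L_1$ distance implies an $L_p$ distance $\Omega(N^{-(1-1/p)})$. A general tester therefore needs $\Omega(\mu^{-2p/(3p-3)})$ samples, and this exponent exceeds $\theta(p)$ exactly when $p<3/2$.

### 5.1 Learning $\mu_p$ Efficiently

**Theorem 3.** *Fix $p>1$. Let the target be a $\mu_p$-distinguishable PDFA with at most $n$ states, all of whose suffix distributions are $L$-bounded. With probability at least $1-\delta$, Algorithm 4 outputs a PDFA with at most $n+1$ states whose KL-divergence from the target is at most $\varepsilon$. Its sample size and expected running time are at most*
$$\mu^{-\theta(p)}\cdot\mathrm{poly}\big(n,|\Sigma|,L,1/\varepsilon,\log(1/\delta),\log(2/\mu)\big).$$

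The reduction from learning to an oracle is due to Clark and Thollard (2004) and Guttman et al. (2005). Appendix C gives a full proof, since we need its cost to be linear in the oracle's sample size.

The oracle can also be applied to truncated suffixes.

**Corollary 1.** *In Theorem 3, suppose instead that any two suffix distributions are $\mu$ apart in $L_1$ after truncation to their first $\ell$ letters. Then the conclusion holds with $\mu^{-\theta(p)}$ replaced by $|\Sigma|^{\ell/2}\mu^{-2}\,\mathrm{poly}(\ell)$.*

*Proof.* The truncated distributions have automata with at most $n(\ell+1)$ states and are supported on at most $2|\Sigma|^\ell$ strings. Their $L_{4/3}$ distance is thus at least $\mu(2|\Sigma|^\ell)^{-1/4}$. Truncate the inputs to the oracle and apply the proof of Theorem 3. $\square$

## 6 Optimality for Symmetric Norms

A norm on finitely supported functions on $\Sigma^*$ is *symmetric* if it is invariant under permuting the strings and changing signs. We give a point mass norm $1$, and extend the norm to other functions by taking the supremum over finite restrictions. Let $\phi(N)$ be the norm of the indicator of $N$ strings. The *index* of the norm is the number $p\in[1,\infty]$ with
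$$\frac1p=\limsup_{N\to\infty}\frac{\ln\phi(N)}{\ln N}.$$
The index of $L_p$ is $p$.

For a symmetric norm we consider two tasks.

- **(E)** Estimate an $L$-bounded distribution, generated by an $n$-state automaton, to error $\mu$ in the norm.
- **(K)** Learn to KL error $\varepsilon$ an $n$-state PDFA whose suffix distributions are $L$-bounded and pairwise $\mu$ apart in the norm.

Call an exponent $a\ge0$ *achievable* if some learner succeeds with probability $9/10$ from
$$\mu^{-a}\,\mathrm{poly}(n,|\Sigma|,L,1/\varepsilon)$$
samples, in time polynomial in these parameters, $1/\mu$ and the total sample length. The factor $1/\varepsilon$ is omitted for (E). The hypothesis may have any form, provided its probabilities can be evaluated in polynomial time.

Our lower bound uses the following assumption. Let $s_1,\dots,s_k:[d]\to\{\pm1\}$ be uniformly random tables. A *noisy equation* is a uniform tuple $(i_1,\dots,i_k)\in[d]^k$ together with a label, which equals $\prod_js_j(i_j)$ with probability $3/4$ and its negation otherwise.

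**Assumption 1 (Noisy XOR).** *Fix any $k\ge3$. No randomized $\mathrm{poly}(d)$-time algorithm distinguishes $d^{k/2-1}$ noisy equations from as many equations with uniform labels, with advantage $1/2$, for infinitely many $d$.*

This is the $k$-partite form of the usual noisy XOR, or sparse noisy parity, assumption. It follows from the form with $kd$ variables by keeping the constant fraction of equations that have one variable in each block. See Alekhnovich (2003) and Barak and Moitra (2016) for assumptions of this kind, and Kothari et al. (2017) for sum-of-squares evidence for the threshold $d^{k/2}$.

**Theorem 4.** *Let a symmetric norm have index $p$. For each of the tasks (E) and (K):*

1. *Every $a>\theta(p)$ is achievable.*
2. *Under Assumption 1, no $a<\theta(p)$ is achievable, even for PDFA over a binary alphabet.*

The proof is in Appendix D. In particular, under Assumption 1, distinguishability in a symmetric norm guarantees efficient learning if and only if the index exceeds $1$. The exponent $2$ is optimal precisely when the index is at least $4/3$.

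## 7 Discussion and Conclusion

Under the noisy XOR assumption, we have determined the cost of distinguishability for all symmetric norms. One oracle attains every optimal exponent. For $p<3/2$ it must depart from the black-box use of property testing: the lower bounds for general testers do not bind an oracle that only meets automata.

The optimality in Theorem 4 is conditional, and concerns the exponent of $1/\mu$ only. We have not optimized the other factors in Theorem 3. The estimate in Theorem 1 is a table of polynomial size rather than a small automaton. It remains open whether the factor $\sqrt L$ in that theorem is needed, and whether the same rate can be attained efficiently for probabilistic context-free grammars.

## References

M. Alekhnovich. More on average case vs approximation complexity. In *Proc. FOCS*, 2003.

B. Balle, J. Castro, and R. Gavaldà. Learning probabilistic automata: A study in state distinguishability. *Theoret. Comput. Sci.*, 473:46–60, 2013.

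B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. In *Proc. COLT*, 2016.

T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith, and P. White. Testing that distributions are close. In *Proc. FOCS*, 2000.

S.-O. Chan, I. Diakonikolas, G. Valiant, and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. In *Proc. SODA*, 2014.

A. Clark and F. Thollard. PAC-learnability of probabilistic deterministic finite state automata. *J. Mach. Learn. Res.*, 5:473–497, 2004.

O. Guttman, S. V. N. Vishwanathan, and R. C. Williamson. Learnability of probabilistic automata via oracles. In *Proc. ALT*, 2005.

D. Hsu, S. M. Kakade, and T. Zhang. A spectral algorithm for learning hidden Markov models. *J. Comput. Syst. Sci.*, 78(5), 2012.

Q. Huang, S. M. Kakade, W. Kong, and G. Valiant. Recovering structured probability matrices. In *Proc. ITCS*, 2018.

A. Jain and A. Orlitsky. Linear-sample learning of low-rank distributions. In *Proc. NeurIPS*, 2020.

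M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, and L. Sellie. On the learnability of discrete distributions. In *Proc. STOC*, 1994.

P. K. Kothari, R. Mori, R. O'Donnell, and D. Witmer. Sum of squares lower bounds for refuting any CSP. In *Proc. STOC*, 2017.

J. Kuczyński and H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.*, 13(4), 1992.

A. Liu and A. Moitra. Model stealing for any low-rank language model. In *Proc. STOC*, 2025. arXiv:2411.07536.

A. Montanari and N. Sun. Spectral algorithms for tensor completion. *Comm. Pure Appl. Math.*, 71(11), 2018.

D. Ron, Y. Singer, and N. Tishby. On the learnability and usage of acyclic probabilistic finite automata. In *Proc. COLT*, 1995.

V. Sharan, S. Kakade, P. Liang, and G. Valiant. Prediction with a short memory. In *Proc. STOC*, 2018.

J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 8(1–2), 2015.

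P. Valiant. Testing symmetric properties of distributions. *SIAM J. Comput.*, 40(6), 2011.

B. Waggoner. $\ell_p$ testing and learning of discrete distributions. In *Proc. ITCS*, 2015.

## A Pseudocode and Analysis for Splitting

**Algorithm 1. Split**

*Input:* two batches of $m$ strings.

At scale $1$, take $U=\{\lambda\}$ and $V=\emptyset$. At each scale $t\ge2$:

1. Let $H$ be the set of strings that are prefixes of at least $m/t$ strings of the first batch.
2. Let $U=\{ua:u\in H,\ a\in\Sigma\}\setminus H$.
3. Let $V$ be the set of $v$ such that at least $m/t$ strings of the second batch lie in $Uv=\{uv:u\in U\}$.

### Proof of Lemma 1

The claim is immediate at scale $1$, so fix $t\ge2$. The set $H$ contains $\lambda$ and is closed under prefixes. Hence $U$ is prefix-free, and each string outside $H$ has exactly one prefix in $U$. The sets $Uv$ are disjoint, so $|V|\le t$. The uncovered strings are those in $H\cup UV$.

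We use two Chernoff bounds for a batch of $m$ samples.

- An event of probability above $2/t$ occurs fewer than $m/t$ times with probability at most $e^{-m/(4t)}$.
- An event of probability below $1/(2t)$ occurs at least $m/t$ times with probability at most $e^{-m/(6t)}$.

Both bounds are at most $e^{-\Lambda}$.

Let $H^*=\{u:D(u\Sigma^*)\ge1/(2t)\}$. Since $D$ is $L$-bounded, $|H^*|\le2tL$. Apply the Chernoff bounds to the following events:

1. $u\Sigma^*$, whenever $D(u\Sigma^*)>2/t$;
2. $ua\Sigma^*$, whenever $u\in H^*$ and $ua\notin H^*$;
3. $Uv$, whenever $D(Uv)>2/t$, conditionally on the first batch.

There are at most $5tL|\Sigma|$ such events. Over all scales, the failure probability is at most $5m^2L|\Sigma|e^{-\Lambda}=\delta/20$.

If there is no failure, items 1 and 3 bound the row and column sums by $2/t$. Item 2 and prefix closure give $H\subseteq H^*$. Therefore
$$|H\cup UV|\le2tL(1+|\Sigma|t)\le4L|\Sigma|t^2.\qquad\square$$

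### Proof of Lemma 2

We use the intrinsic matrix Bernstein inequality (Tropp, 2015, Theorem 7.3.1). Let $Z$ be a sum of independent centred random matrices, each of spectral norm at most $B$. Suppose $W_1\succeq\mathbb E ZZ^\top$ and $W_2\succeq\mathbb E Z^\top Z$, and put
$$v=\max_i\|W_i\|_{\rm op},\qquad r=(\operatorname{tr}W_1+\operatorname{tr}W_2)/v.$$
Then for $z\ge\sqrt v+B/3$,
$$\Pr[\|Z\|_{\rm op}\ge z]\le4r\exp\Big(-\frac{z^2/2}{v+Bz/3}\Big).$$

Fix $t$, and first restrict the matrices to finitely many columns. Let $Z=m(M_t[\tilde D]-M_t[D])$. Each sample contributes a matrix unit, or zero, minus its mean. We may therefore take $B=2$.

Take $W_1$ and $W_2$ to be $m$ times the diagonal matrices of row sums and column sums of $M_t[D]$. Raise one diagonal entry of $W_1$ to $4m/t$. Then $v=4m/t$ and $r\le t/2+1\le2t$.

Let $z=m\xi_t=6\sqrt{m\Lambda/t}$, which exceeds $\sqrt v+2/3$. Since $m\ge16t\Lambda$, we have $2z/3\le m/t$. The exponent in the inequality is thus at most $-18\Lambda/5$, and the failure probability is at most $8te^{-\Lambda}$.

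The spectral norm increases to its limit as columns are added, so the same bound holds for the event $\|Z\|_{\rm op}>z$ with all columns present. Summing over scales gives at most $16Te^{-\Lambda}\le\delta/100$. $\square$

## B Pseudocode and Analysis for the Estimator and the Oracle

**Algorithm 2. Estimate**

1. Run Algorithm 1. Let $\tilde D$ be the empirical distribution of a third batch.
2. For each $t<T$, compute the rank-$n$ truncated singular value decomposition $\hat M_t$ of $M_t[\tilde D]$.
3. For $t<T$ and $x\in R_t$, let $g(x)$ be the corresponding entry of $\hat M_t$. Let $g=0$ on $R_T$.
4. Let $g'=(g-c)_+$, where $c\ge0$ is the least number making the total mass at most $1$.
5. Spread the missing mass evenly over the $m^2$ shortest strings, and output the result $\hat D$.

### Proof of Theorem 1

Assume the conclusions of Lemmas 1 and 2. Let $t<T$. The matrix $M_t[D]$ has rank at most $n$, so optimality of the truncation gives $\|\hat M_t-M_t[\tilde D]\|_{\rm op}\le\xi_t$. Hence $\hat M_t-M_t[D]$ has spectral norm at most $2\xi_t$ and rank at most $2n$. It follows that
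$$\|(g-D)1_{R_t}\|_2\le\|\hat M_t-M_t[D]\|_F\le3\sqrt n\,\xi_t .$$

The spectral norm of a nonnegative matrix is at most the geometric mean of its largest row sum and largest column sum. Thus $\|M_T[D]\|_{\rm op}\le2/T$. Since $m<32\Lambda T$, we have $\xi_T>1/T$, and so
$$\|(g-D)1_{R_T}\|_2=\|M_T[D]\|_F\le2\sqrt n\,\xi_T .$$
Also $\|(g-D)1_{R_T}\|_1\le1$. Lemma 3 gives $\|g-D\|_{4/3}\le63\rho$.

Let $Y$ be the finite set $\Sigma^*\setminus R_T$. By the Karush–Kuhn–Tucker conditions, $g'$ is the point nearest to $g$ in $L_{4/3}$ among nonnegative functions on $Y$ of mass at most $1$. The function $D1_Y$ is one of these, so $\|g'-g\|_{4/3}\le63\rho$. Step 5 adds at most $(m^2)^{-1/4}\le\rho$. The total error is at most $127\rho$.

The set $Y$ and the nonzero parts of the empirical matrices have size polynomial in $|\Sigma|$ and the total sample length. This gives the running time. The statement for $L_p$ follows from (1). $\square$

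**Algorithm 3. $L_{4/3}$ oracle**

1. Run Algorithm 1 on the mixture $(D+D')/2$, choosing the source of each string by a fair coin.
2. Form empirical distributions $\tilde D$ and $\tilde D'$ from fresh batches.
3. At each scale, use the power method to compute a number $\nu_t$ between one half of $\|M_t[\tilde D-\tilde D']\|_{\rm op}$ and its full value.
4. Accept if $\nu_t\le2\xi_t$ at every scale. Otherwise reject.

### Proof of Theorem 2

The mixture is $L$-bounded, so Lemma 1 applies to it. The row and column sums of both $M_t[D]$ and $M_t[D']$ are then at most $4/t$, and Lemma 2 applies to each.

From a random start, $O(\Lambda)$ power iterations achieve the accuracy in step 3, except with probability $e^{-\Lambda}$ per scale (Kuczyński and Woźniakowski, 1992). The total failure probability is below $\delta$. Assume no failure occurs.

If $D=D'$, then $\nu_t\le2\xi_t$ for all $t$, and the algorithm accepts.

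Conversely, suppose it accepts. Then
$$\|M_t[D-D']\|_{\rm op}\le4\xi_t+2\xi_t=6\xi_t .$$
This matrix has rank at most $2n$, so its Frobenius norm is at most $9\sqrt n\,\xi_t$. Lemma 3 gives $\|D-D'\|_{4/3}\le189\rho$.

At each scale, tries of prefixes and suffixes identify the row and column of every sample in nearly linear time. The set $U$ need not be listed. Each empirical difference matrix has at most $2m$ nonzero entries, which gives the running time. $\square$

## C Pseudocode and Analysis for State Merging

Run the oracle with failure probability $\delta/(3n^2|\Sigma|)$, and choose its batch size $m$ so that $189\rho<(\mu/2)^{\theta(p)/2}$. By (1) and Theorem 2, it decides whether two batches come from the same state. Set
$$\kappa=|\Sigma|+1,\qquad\tau=\frac{\varepsilon}{2L\kappa},\qquad\eta=\frac{\varepsilon}{2L\ln\kappa},$$
$$b=\Big\lceil\max\Big\{3m,\ \tau^{-2}\ln\frac{6n\kappa}{\delta}\Big\}\Big\rceil,\qquad N=\Big\lceil\frac1\eta\Big(2n|\Sigma|b+8\ln\frac{3(n|\Sigma|+1)}{\delta}\Big)\Big\rceil .$$

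**Algorithm 4. State merging**

1. Create a root node and store $b$ sample strings at it.
2. Draw $N$ fresh strings and trace each from the root. A string that reaches a node $w$ and needs a missing edge labelled $a$ *exits* at the candidate $(w,a)$. Record the suffix following that letter.
3. If no candidate has $b$ exits, go to step 5. Otherwise take the first $b$ suffixes of a candidate with the most exits, breaking ties in a fixed order.
4. Compare these suffixes with the strings stored at each node. If the oracle accepts a node, direct the candidate edge to it. Otherwise direct the edge to a new node storing these suffixes, giving up if there would be more than $n$ nodes. Return to step 2.
5. Direct all missing edges to a ground node. It loops on every letter and emits each symbol of $\Sigma\cup\{\zeta\}$ with probability $1/\kappa$.
6. At every other node, let $\tilde\gamma$ be the empirical distribution of the first symbols of its stored strings, counting $\lambda$ as $\zeta$. Use the next-symbol probabilities $\hat\gamma=(\tilde\gamma+\tau)/(1+\kappa\tau)$.

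### Proof of Theorem 3

Consider an ideal run in which every comparison is answered correctly. Its nodes correspond to distinct target states and its edges to target transitions. It has at most $n|\Sigma|+1$ rounds and makes at most $n^2|\Sigma|$ comparisons.

The evolution of this run depends only on which strings exit at which candidates. Conditionally on that information, all selected batches are independent samples from the appropriate suffix distributions. The real run therefore agrees with the ideal run except with probability $\delta/3$.

By Hoeffding's inequality, except with probability $\delta/3$, every $\tilde\gamma$ is coordinatewise within $\tau$ of the true next-symbol distribution $\gamma$. In that case $\hat\gamma\ge\gamma/(1+\kappa\tau)$.

Suppose that in some round a random string exits with probability greater than $\eta$. Except with probability $e^{-\eta N/8}$, at least $\eta N/2\ge n|\Sigma|b$ strings exit. Some candidate then has $b$ exits, and the algorithm continues. Thus, except with probability $\delta/3$, the final graph has exit probability at most $\eta$.

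On these events, consider the log-likelihood ratio of a random target string. Each symbol emitted from a non-ground node contributes at most $\kappa\tau$, and there are at most $L$ such symbols in expectation. After an exit, each symbol contributes at most $\ln\kappa$, and at most $L$ remain in expectation. The KL-divergence is therefore at most
$$L\kappa\tau+\eta L\ln\kappa=\varepsilon .$$

The algorithm draws at most $b+(n|\Sigma|+1)N$ strings, and $m=\tilde O(n\sqrt{L|\Sigma|}\,(2/\mu)^{\theta(p)})$. The expected length of each string is at most $L$, and each oracle call takes nearly linear time. This proves the stated bounds. $\square$

## D Proof of Theorem 4

A symmetric norm is monotone in the absolute values of the coordinates, and it dominates $L_\infty$. If $f$ is supported on $N$ strings, averaging $|f|$ over permutations gives
$$\|f\|\ge\|f\|_1\,\phi(N)/N. \tag{2}$$

### Part 1

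Let $1<p'<p$. The $i$th largest value of $|f|$ is at most $i^{-1/p'}\|f\|_{p'}$. Grouping the values dyadically gives
$$\|f\|\le\|f\|_{p'}\sum_{j\ge0}2^{-j/p'}\phi(2^j).$$
The series converges by the definition of the index. Theorems 1 and 3 therefore apply with exponent $\theta(p')$. Since $\theta(p')\to\theta(p)$ as $p'\to p$, every $a>\theta(p)$ is achievable.

### Part 2

Suppose $a<\theta(p)$ is achievable. For task (K), fix $\varepsilon=1/800$, so that Pinsker's inequality gives $L_1$ error at most $1/20$. On binary instances with $n,L\le d^2$, the learner uses at most $\mu^{-a}d^{\,c}$ samples, for a constant $c$ that does not depend on $k$. We choose $k$ large and let $d$ run through large powers of two.

**The automaton.** Write an equation as a binary string of length $\ell=k\log_2d+1$, with the label last. Let $P_s$ be the distribution of a noisy equation with tables $s$. It is generated by a PDFA with at most $3kd$ states. A state records the position, the bits read so far of the current index, and the product of the completed table entries.

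**From a hypothesis to a distinguisher.** Suppose a distribution $P$ gives every index tuple mass at least $1/(3d^k)$, divided $3:1$ in favour of its correct label. Suppose $\hat P$ has $L_1$ error at most $1/20$ on strings of length $\ell$.

For each tuple, predict the label preferred by $\hat P$. A wrong prediction contributes at least $1/(6d^k)$ to the error, so at most a $3/10$ fraction of predictions are wrong. They therefore agree with a fresh noisy label with probability at least $0.6$. A uniform label agrees with any prediction with probability $1/2$.

Testing on $d$ fresh equations separates these cases with error $o(1)$. To contradict Assumption 1, it thus suffices to obtain such a $\hat P$ with probability $9/10-o(1)$ from $d^{k/2-2}$ equations in polynomial time. On uniformly labelled inputs we stop the learner at its time bound.

**Case 1: $a\ge2$.** Then $p<4/3$ and $a(1-1/p)<1/2$. Merge states of the automaton that have equal suffix distributions. We claim that the remaining states are at least $1/d$ apart in $L_1$.

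States at different positions have disjoint supports. The two states that emit the label are at distance $1$. At any earlier position, a suffix distribution is determined by a table of at most $d$ signs, one for each completion of the current index. Distinct tables disagree on at least a $1/d$ fraction of completions. On those completions the label distributions are at distance $1$, which proves the claim.

All suffixes lie in a set of $N=4d^k$ strings. By (2), distinct states are at least $\phi(N)/(Nd)$ apart in the given norm.

By the definition of the index, there are arbitrarily large $N'$ with $\phi(N')\ge(N')^{1/p-1/(2k)}$. Take the least power of two $d$ with $d^k\ge N'$. Since $N'>d^k/2^k$ and $\phi$ is nondecreasing, we obtain $\phi(N)\ge d^{k/p-1}$ for infinitely many $d$. For these $d$,
$$\mu:=d^{-\lceil k(1-1/p)\rceil-3}\le\frac{\phi(N)}{Nd}.$$

A learner for (K), run with this $\mu$, supplies the required $\hat P$. So does a learner for (E): by (2), error $\mu$ in the norm gives $L_1$ error at most $1/d$ on these $N$ strings. The number of samples is at most
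$$d^{\,a(k(1-1/p)+4)+c}.$$
For large $k$ this is at most $d^{k/2-2}$, a contradiction.

**Case 2: $a<2$.** For (E), consider two distributions on two fixed strings, with probabilities $(1/2\pm2\mu,\ 1/2\mp2\mu)$. They are at least $4\mu$ apart in the norm, and telling them apart requires $\Omega(\mu^{-2})$ samples.

For (K), let $k$ be a large multiple of $4$ and put $\mu=d^{-k/4}$. Number the states of the unmerged automaton by distinct integers $\iota(q)\in\{1,\dots,n\}$. Modify each state before the last position so that it stops with probability
$$\frac1{2\ell}+\iota(q)\mu,$$
and otherwise behaves as before. Call the resulting distribution $P'_s$.

The probability of the empty suffix separates any two states by at least $\mu$. The new automaton is therefore $\mu$-distinguishable in every symmetric norm. For large $d$, each modified stopping probability is at most $1/\ell$. Every tuple consequently retains mass at least $(1-1/\ell)^\ell/d^k\ge1/(3d^k)$, divided $3:1$.

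Let $P''_s$ be the distribution obtained by using stopping probability $1/(2\ell)$ at all the modified states. We can sample $P''_s$ without knowing $s$, by truncating a noisy equation at an independent random position. Bounding the divergence of each stopping decision by its $\chi^2$-divergence, the chain rule gives
$$\mathrm{KL}(P'_s\,\|\,P''_s)\le4\ell^2n^2\mu^2\le d^3\mu^2$$
for large $d$.

Choose $k$ with $k(2-a)/4>c+3$. The learner draws at most $\mu^{-a}d^{\,c}\le d^{k/2-3}$ samples. The divergence between its entire sample under $P'_s$ and under $P''_s$ is at most
$$d^{\,c+3-k(2-a)/4}=o(1).$$
When run on the simulated samples, it therefore returns a hypothesis within $1/20$ of $P'_s$ in $L_1$ with probability $9/10-o(1)$. This again contradicts Assumption 1. $\square$
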